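# A direct proof of the additive and multiplicative tolerance theorems in multiobjective linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hladík gave two optimization problems, built from an inequality description of the normal cone, whose values are tolerances for an efficient vertex of a multiobjective linear program. The vertex stays efficient as long as every objective coefficient moves by strictly less than its allowance. We prove both theorems at full strength by one argument, which consists of an explicit vector and two lines of inequalities. It needs no characterization of efficiency, no topology and no perturbation of the weights. We also show that the multiplicative theorem can fail if its neighborhood is modified to admit fixed coefficients, and we give conditions under which it remains true.

**Keywords:** *Multiobjective linear programming, efficient point, tolerance analysis, normal cone.*

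## 1 Introduction

Tolerance analysis, which goes back to Wendell [9], asks how far several coefficients of a linear program can move at once before a given solution stops being optimal. With several objectives, the question was first studied for the weights of a weighted sum [3]. Hladík [4] obtained an additive and a multiplicative tolerance for the entire objective matrix. Later papers treat individual tolerances for the coefficients [5] and efficiency under interval data [6]. The tolerances of [4] need not be the largest ones, and Hladík and Sitarz [7] showed that finding the supremal tolerance is NP-hard.

The subject of this note is the proof of the main result of [4], its Theorem 3, together with the additive case, its Theorem 2. The problem under study is

$$\max_{x\in\mathcal M}\ Cx, \tag{1}$$

with $\mathcal M:=\{x\in\mathbb R^n: Ax\le b\}$ and $C\in\mathbb R^{s\times n}$. Its perturbed version is

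$$\max_{x\in\mathcal M}\ \hat Cx. \tag{2}$$

A point $x^*\in\mathcal M$ is *efficient* for (2) if $x\in\mathcal M$ and $\hat Cx\ge\hat Cx^*$ imply $\hat Cx=\hat Cx^*$. Given $G\in\mathbb R^{s\times n}$, the additive and multiplicative neighborhoods of [4] are

$$\begin{aligned}
\mathcal O_\delta(C)&:=\{\hat C: |\hat C_{ij}-C_{ij}|<\delta\ \ \forall i,j\},\\
\mathcal O_{\delta,G}(C)&:=\{\hat C: |\hat C_{ij}-C_{ij}|<\delta|G_{ij}|\ \ \forall i,j\}.
\end{aligned}$$

Each tolerance in [4] comes with weights $\lambda\ge0$ such that $x^*$ maximizes $\lambda^T\hat Cx$ for every $\hat C$ in the neighborhood. Some weights may be zero, so this alone does not give efficiency. The proof in [4] handles that difficulty in several steps. It passes from a box of matrices to a box of weighted objectives, and compares open and closed boxes to place these objectives in the interior of the normal cone. It then perturbs $\lambda$ to a positive vector and applies the weighted sum characterization of efficiency.

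We omit all of these steps. Instead, we fix a competitor $x\neq x^*$ and write down one vector, determined by the signs of $x-x^*$, which shows that $x$ is worse than $x^*$ in some objective. Zero weights need no separate treatment. From [4] we keep only the triangle inequality estimate (5) below. The whole argument is the proof of Lemma 1, which quotes no result, and the two theorems follow by substitution.

The ingredients are classical. Bounding a perturbed product $\hat Ch$ by $Ch+\Delta|h|$, and attaining the bound by a choice of signs, is the idea behind the theorems of Oettli and Prager [8] and of Gerlach [2]. As we recall it, this expression is also used in [6] to characterize efficiency under interval data. That a unique maximizer of a nonnegative weighted sum is efficient is a textbook observation [1]. What we offer is the direct derivation of the tolerance theorems from these ideas. We know of no simpler proof, although our step-by-step comparison is with [4] only and we have not checked the full texts of [5, 6, 7].

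**Notation**

| | |
|---|---|
| $\lvert Z\rvert$ | entrywise absolute value of a vector or matrix $Z$ |
| $\le,\ <$ | inequalities required in every entry |
| $\operatorname{sgn}(h)$ | vector of the signs $-1,0,1$ of the entries of $h$ |
| $\operatorname{diag}(v)$ | diagonal matrix with diagonal $v$ |
| $e$ | all-ones vector, its size given by the context |

## 2 Additive tolerance

Fix $x^*\in\mathcal M$. As in [4], the data include a matrix $D$ that describes the normal cone at $x^*$:

$$\mathcal N(x^*):=\{c: c^T(x-x^*)\le0\ \ \forall x\in\mathcal M\}=\{c: Dc\ge0\}. \tag{3}$$

For instance, at a nondegenerate vertex whose active rows form the matrix $A_B$, one takes $D=(A_B^{-1})^T$. We do not need to assume that $x^*$ is a vertex, or that it is nondegenerate.

**Lemma 1.** *Let $\Delta\in\mathbb R^{s\times n}$ and $\lambda\in\mathbb R^s\setminus\{0\}$ be nonnegative and satisfy*

$$DC^T\lambda-|D|\Delta^T\lambda\ge0. \tag{4}$$

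*Then $x^*$ is efficient for* (2) *whenever $|\hat C-C|<\Delta$.*

*Proof.* Take $x\in\mathcal M$ with $h:=x-x^*\ne0$, and put

$$c:=C^T\lambda+\operatorname{diag}(\operatorname{sgn}(h))\,\Delta^T\lambda .$$

By the triangle inequality and (4),

$$Dc\ \ge\ DC^T\lambda-|D|\Delta^T\lambda\ \ge\ 0, \tag{5}$$

so $c^Th\le0$ by (3). Since $h\ne0$, we have $(\hat C-C)h\le|\hat C-C||h|<\Delta|h|$. Multiplying by the nonnegative, nonzero vector $\lambda^T$ gives

$$\lambda^T\hat Ch\ <\ \lambda^TCh+\lambda^T\Delta|h|\ =\ c^Th\ \le\ 0. \tag{6}$$

Hence $\hat Ch$ has a negative entry, and $\hat Cx\ge\hat Cx^*$ is false. □

The additive theorem is the case in which all entries of $\Delta$ are equal.

**Theorem 1 (Additive tolerance; [4, Theorem 2]).** *If $(\lambda^*,\delta^*)$ is optimal, or merely feasible, for*

$$\max\delta\quad\text{subject to}\quad DC^T\lambda-|D|e\delta\ge0,\ \ \lambda,\delta\ge0,\ \ e^T\lambda=1, \tag{7}$$

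*then $x^*$ is efficient for* (2) *whenever $\hat C\in\mathcal O_{\delta^*}(C)$.*

*Proof.* Use Lemma 1 with $\lambda=\lambda^*$ and $\Delta=\delta^*ee^T$, for which $\Delta^T\lambda^*=\delta^*e$. □

A row of $\hat C$ with zero weight does not enter (6). Such rows may therefore change without any bound, as was also noted in [4].

**Example 1.** To see the vector $c$ at work, take the data of [4, Example 1]:

$$C=\begin{pmatrix}2.5&2\\3.5&0.65\end{pmatrix},\qquad D=\begin{pmatrix}-1&3\\4&-3\end{pmatrix},\qquad x^*=\begin{pmatrix}6\\6\end{pmatrix},$$

$$\mathcal M=\{x\ge0: 3x_1+4x_2\le42,\ 3x_1+x_2\le24,\ x_2\le9\}.$$

The pair $\lambda=(\frac78,\frac18)^T$, $\delta=0.7$ is feasible for (7), and $C^T\lambda=(2.625,\,1.83125)^T$. The competitor $x=(8,0)^T$ gives $h=(2,-6)^T$, so

$$c=(2.625+0.7,\ 1.83125-0.7)^T.$$

By (6), $\lambda^T\hat Ch<c^Th=-0.1375$ for all $\hat C\in\mathcal O_{0.7}(C)$.

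## 3 Multiplicative tolerance

The general theorem needs no further argument. The point $x^*$ and the matrix $D$ are still as in (3).

**Theorem 2 (Multiplicative tolerance; [4, Theorem 3]).** *If $(\lambda^*,\delta^*)$ is optimal, or merely feasible, for*

$$\max\delta\quad\text{subject to}\quad DC^T\lambda-\delta|D||G|^T\lambda\ge0,\ \ \lambda,\delta\ge0,\ \ e^T\lambda=1, \tag{8}$$

*then $x^*$ is efficient for* (2) *whenever $\hat C\in\mathcal O_{\delta^*,G}(C)$.*

*Proof.* Use Lemma 1 with $\lambda=\lambda^*$ and $\Delta=\delta^*|G|$. □

Programs (7) and (8) are exactly those of [4], so the tolerances and the cost of computing them are unchanged. The rest of the note concerns a variant of the statement and is not needed for the proofs above.

**Remark 1.** If $G$ has a zero entry, then $\mathcal O_{\delta,G}(C)$, as defined in [4] and here, is empty. The discussion of percentage tolerances in [4] suggests a modified neighborhood: require $\hat C_{ij}=C_{ij}$ where $G_{ij}=0$, and keep the strict bound elsewhere. For a feasible pair $(\lambda,\delta)$ of (8) with $\delta>0$, the point $x^*$ is efficient throughout this neighborhood under any one of the following conditions:

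- (a) $\lambda>0$;
- (b) $|G|^T\lambda>0$;
- (c) $x^*$ is the only maximizer of $\lambda^TCx$ on $\mathcal M$.

To see this, put $\Delta=\delta|G|$ and take $h\neq0$ and $c$ as in Lemma 1. Inequality (5) still gives $c^Th\le0$, and

$$c^Th-\lambda^T\hat Ch=\sum_{i,j}\lambda_i\bigl(\Delta_{ij}|h_j|-(\hat C_{ij}-C_{ij})h_j\bigr).$$

Each term is nonnegative, and it is positive when $\lambda_i\Delta_{ij}h_j\ne0$. Thus $\lambda^T\hat Ch\le0$. Under (a), $\hat Ch\ge0$ then forces $\hat Ch=0$. Under (b), some term is positive, so $\lambda^T\hat Ch<0$. Under (c), either some term is positive, with the same conclusion, or all products $\lambda_i\Delta_{ij}h_j$ vanish, in which case $\lambda^T\hat Ch=\lambda^TCh<0$.

Without some additional condition, the modified statement is false even for an optimal pair.

**Example 2.** Let $\mathcal M=\{x\in\mathbb R^3:x\le0\}$ and $x^*=0$, with $D$ the identity matrix. Take

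$$G=C=\begin{pmatrix}1&0&0\\0&2&-1\\0&-1&2\end{pmatrix},\qquad
\hat C=\begin{pmatrix}1&0&0\\0&1&-1.5\\0&-1.5&1\end{pmatrix}.$$

The vertex $x^*$ is efficient for (1), because $e^TCx=x_1+x_2+x_3<0$ at every other feasible point. Adding the three inequalities $C^T\lambda-\delta|C|^T\lambda\ge0$ gives

$$(1-\delta)\lambda_1+(1-3\delta)(\lambda_2+\lambda_3)\ge0,$$

so $\delta\le1$ in (8). The feasible pair $\lambda^*=(1,0,0)^T$, $\delta^*=1$ is therefore optimal, and the computed tolerance is 100%.

The matrix $\hat C$ keeps the zeros of $C$ and changes the other entries by at most 50%. Yet the feasible point $x=(0,-1,-1)^T$ has $\hat Cx=(0,\frac12,\frac12)^T$, so $x^*$ is not efficient for (2).
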